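# QUERY-POOL GEOMETRY AND THE COST OF RECOVERY IN NOISY AFFINE PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the geometry of a query pool sets the number of labels needed to recover a noisy binary affine rule, and how much adaptivity can save when no region has to be verified. For any pool made of translates of a small subcube, we define a noise-free cost $\tau$. It is the largest ratio between the entropy of a random parameter difference and the probability that the best query detects that difference. Let $B$ and $D$ be the Bhattacharyya distance and the relative entropy between the two label laws. Whenever $\tau$ is superlinear in the parameter dimension $r$, fixed acquisition has a sharp threshold at $\tau/B$ labels. Adaptive acquisition needs between $\tau/D$ and $2\tau/D$ labels, and $\tau/D$ suffices on every pool of pairwise comparisons. Adaptivity therefore always helps in this regime, and its largest saving is exactly the factor $D/B<4$. Our converse shows that the union bound is tight for every binary linear code of length $n$ and vanishing rate, once $o(n)$ repeated coordinates are appended. Without the translates, adaptivity can save a factor of order $\log r$, and this order is the largest possible.

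## 1 INTRODUCTION

Suppose a learner knows which subpopulation is predictive and only has to estimate its rule from a given pool. How many labels does the pool force it to buy, and does it gain by choosing them adaptively?

Anonymous (2027) compares a random pool with one containing a prescribed subcube. The subcube makes regional verification cheap. Recovery costs $cr$ labels on both pools, where $c$ is the reciprocal channel capacity, so the whole adaptive gain comes from verification. That work also shows that a bare affine basis gives vanishing prediction gain under noise. We ask what recovery costs on the geometries between these extremes.

Rank and cardinality do not determine the answer. Take $k$ unknown bits and a reference bit, and allow repeated noisy comparisons along the edges of a graph. Consider one long cycle, a bouquet of cycles of length $\sqrt k$, and a bouquet of cycles of length $\log k$. Each has rank $k$ and $(1+o(1))k$ edges. We show that their recovery costs have limiting ratio $4:3:2$ at every noise rate, for both fixed and adaptive acquisition.

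Theorem 1 treats arbitrary families of parity queries whose cost is superlinear. The fixed-design cost is a geometric quantity divided by a channel constant, and the same quantity controls adaptive acquisition. Theorem 3 shows that the adaptive saving becomes unbounded when the pool does not allow a query to be repeated.

The main step is a converse for an arbitrary fixed design, Theorem 2. The union bound counts competing parameters separately. It could overestimate the error badly, since one noise pattern may favor many competitors. We plant one competitor in the noise and draw two more that agree on its support. Their sum avoids the planted coordinates, so it competes under the original noise. An entropy inequality, Lemma 3, shows that forcing this agreement is almost free.

## 2 Related Work

Reading individual bits is the noisy query model of Feige et al. (1994). Sharp bounds with the constant $1/D$ are known there for several problems (Gu et al., 2025). The constants $B$ and $D$ also govern fixed and sequential testing among a fixed number of hypotheses (Wald, 1945; Chernoff, 1959; Naghshvar & Javidi, 2013). Here there are exponentially many hypotheses, and the query family is arbitrary.

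Exact recovery from noisy parities has been studied on random graphs, graphs with locality, and random hypergraphs (Abbe et al., 2014; Chen et al., 2016a; Ahn et al., 2019). Yun & Proutière (2019) analyze adaptive sampling when all pairs are available. Chen et al. (2016b) treat general graphs, with conditions that match up to a constant factor on homogeneous graphs. We obtain the leading constant for the best fixed design with no assumption on randomness, homogeneity, or arity.

The accuracy of the union bound has been studied for error exponents (Barg, 2004) and for cycle codes (Apte et al., 2026). Hązła et al. (2021) derive weight-enumerator bounds, and hence sufficient conditions for decoding, from erasure decodability; see also arXiv:2612.21208. Theorem 2 is a matching necessary condition. We know of no earlier one covering all linear codes of vanishing rate.

Several tools are borrowed. Tilting noise to the midpoint of two hypotheses is classical. Planting a structure and resampling it from the posterior appears in the proof of the spread lemma by Mossel et al. (2022). Our rounding lemma iterates the codeword-flip argument of Oveis Gharan & Sahami (2025) in the manner of Lovász et al. (1986). Basu et al. (2026) give two-sided sparsifiers of optimal size.

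## 3 Model, Pools, and Separation Cost

### 3.1 Regional Model and Recovery Score

We use the model of Anonymous (2027). There are two copies of $\mathbb F_2^d$, and $r=d+1$. One region carries a uniformly drawn affine rule with independent Bernoulli($\eta$) errors, where $0<\eta<1/2$ is fixed. The other carries independent fair labels. Each point has one persistent label. Public information identifies the affine region with probability $\alpha\ge1/2$, and $\alpha=1$ means that there is nothing to verify.

A policy acquires at most $b$ labels from a public pool $\mathcal P$, which is the same in both regions. Let $R^*_{\rm fix}(b)$ and $R^*_{\rm ad}(b)$ be the optimal population Brier risks of fixed and fully adaptive policies. Computation is unrestricted.

Logarithms are natural, $h$ is binary entropy, and $\mathrm{kl}$ is binary relative entropy. Put $\delta=1-2\eta$, $g=\delta^2/8$, $c=\log2/(\log 2-h(\eta))$, and

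$$\Lambda=\log\frac{1-\eta}{\eta},\qquad D=\delta\Lambda,\qquad B=\mathrm{kl}(\tfrac12,\eta)=-\tfrac12\log(1-\delta^2).$$

The series $D=\sum_{j\ge1}2\delta^{2j}/(2j-1)$ and $B=\sum_{j\ge1}\delta^{2j}/(2j)$ give $2<D/B<4$.

Reveal the affine region after acquisition, and let $q$ be the posterior of its parameter. The *recovery score* $G=\mathbb E\|q\|_2^2$ is the expected posterior mass of the true parameter. By convexity, side information cannot decrease it. An unqueried affine target with posterior clean-sign mean $M_x$ has variance $(1-\delta^2M_x^2)/4$. By Parseval's identity, the average of $M_x^2$ is at most $\|q\|_2^2$. Hence, as in Anonymous (2027), every policy has risk

$$R\ \ge\ \tfrac14-b\,2^{-d-3}-gG. \tag{1}$$

Knowing the region and its rule gives risk $1/4-g$.

### 3.2 Thick Pools

Let $s=\lceil\log_2((\log r)^2)\rceil$, $t=2^s$, and $k=d-s$. A *skeleton* is any spanning set $\mathcal A\subseteq\mathbb F_2^k\setminus\{0\}$. Its *thick pool* is

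$$\mathcal P(\mathcal A)=(\mathcal A\cup\{0\})\times\mathbb F_2^s,$$

a union of translates of the subcube prescribed by Anonymous (2027). A skeleton is *graphic* if its vectors have weight at most two. They are then the edges of a connected graph on $\{0,\dots,k\}$.

The points of one translate act as repetitions of one query. In the *repeated-query experiment*, $\theta$ is uniform on $\mathbb F_2^k$, and each query $a\in\mathcal A$ returns $a\cdot\theta$ with a fresh Bernoulli($\eta$) error.

**Lemma 1 (Repeated queries).** *On a thick pool, the following reductions hold and preserve fixed acquisition.*

*(i) Given the affine region, every policy is simulated by a repeated-query policy with no smaller score. The simulation uses at most as many queries as the policy acquires in that region.*

*(ii) With error $o(1)$, the $t$ labels on $\{0\}\times\mathbb F_2^s$ decide whether a region is affine and, if so, determine its intercept and last $s$ slopes. Any repeated-query policy with at most $r^2$ queries can then be simulated with error $o(1)$ and at most one label per query.*

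The proof is in Appendix A.

An *allocation* is a vector $w\in[0,\infty)^{\mathcal A}$. Write $|w|=\sum_aw_a$ and $w(u)=\sum_{a:\,a\cdot u=1}w_a$. Define the *separation cost*

$$\tau=\min\{|w|:S(w)\le1\},\qquad S(w)=\sum_{u\ne0}e^{-w(u)}. \tag{2}$$

Here $S(w)$ is the expected number of parameter differences missed by a noiseless Poisson sample of intensity $w$. For a law $\pi$ on nonzero vectors, define its *visibility* $v(\pi)=\max_{a\in\mathcal A}\pi(a\cdot u=1)$. Lemma 2 shows that

$$\tau=\max_\pi\frac{H(\pi)}{v(\pi)}. \tag{3}$$

Equal weights on a basis give $\tau\le k\log(2k)$. If all skeleton vectors have weight at most $j$, the uniform law on unit vectors gives $\tau\ge(k\log k)/j$. In particular, $\tau/r\to\infty$ for every skeleton of $o(\log r)$-sparse vectors.

## 4 Separation Cost and Optimal Risk

**Theorem 1 (Optimal risk on thick pools).** *Take any sequence of skeletons with $\tau/r\to\infty$, and let $b=\lfloor\lambda\tau\rfloor$. Then*

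$$\lim R^*_{\rm fix}=\begin{cases}1/4,&\lambda<1/B,\\ 1/4-g\alpha,&1/B<\lambda<2/B,\\ 1/4-g,&\lambda>2/B,\end{cases}\qquad \lim R^*_{\rm ad}=\begin{cases}1/4,&\lambda<1/D,\\ 1/4-g,&\lambda>2/D.\end{cases}$$

*For graphic skeletons, $\lim R^*_{\rm ad}=1/4-g$ for every $\lambda>1/D$.*

The fixed-design converse follows from a finite statement about each individual design. For queries $a_1,\dots,a_n$, write $T(u)=\{i:a_i\cdot u=1\}$. The usual union bound on maximum-likelihood error is $\sum_{u\ne0}e^{-B|T(u)|}$.

**Theorem 2 (Tightness of the union bound).** *Let $a_1,\dots,a_n\in\mathcal A$ be a fixed repeated-query design with score $G$, and put $L=\log(2/G)$. For $\varepsilon,\gamma\in(0,1/2)$, set*

$$\Delta=n\big[\mathrm{kl}(\tfrac12+\varepsilon,\eta)-B\big]+\Big(1+\frac{\Lambda}{\varepsilon^2}\Big)\Big(\frac{k\log2}{\gamma}+nh(\gamma)\Big)+\Big(2+\frac1\varepsilon\Big)kL.$$

*Then some allocation with $|w|=\Delta$ satisfies*

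$$\sum_{u\ne0}e^{-B|T(u)|-w(u)}\le1. \tag{4}$$

*In particular, $\tau\le Bn+\Delta$.*

Suppose $G$ stays bounded away from zero and $n/k\to\infty$. Taking $\varepsilon=(k/n)^{1/6}$ and $\gamma=(k/n)^{1/2}$ gives

$$\Delta=O\big(n^{5/6}k^{1/6}\log(n/k)\big)=o(n).$$

The next theorem shows that some form of thickness is needed for a bounded adaptive saving.

**Theorem 3 (Adaptive saving on general pools).**

*(i) For every $\lambda>c$ and $\lambda'<1/B-1/D$, there are pools of size $O(r\log^2r)$ with*

$$R^*_{\rm ad}(\lfloor\lambda r\rfloor)\to\tfrac14-g,\qquad R^*_{\rm fix}(\lfloor\lambda' r\log r\rfloor)\to\tfrac14.$$

*This holds even when $\alpha=1$.*

*(ii) On any pools of size $o(2^d)$ and for any $\lambda>2/B$, the risk $R^*_{\rm fix}(\lfloor\lambda r\log r\rfloor)$ is within $o(1)$ of the risk after acquiring every pool label.*

On any pool, the risk at budget $\lambda r$ with $\lambda<c$ tends to $1/4$ (Anonymous, 2027, Lemma 2). Part (ii) therefore shows that the order $\log r$ in part (i) is optimal. Table 1 summarizes the results when the affine region is known.

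| Pool | Fixed | Fully adaptive |
|---|---|---|
| Random (Anonymous, 2027) | $cr$ | $cr$ |
| Thick, $\tau/r\to\infty$ | $\tau/B$ | between $\tau/D$ and $2\tau/D$ |
| Thick, graphic | $\tau/B$ | $\tau/D$ |
| Theorem 3(i) | at least $(1/B-1/D)\,r\log r$ | $cr$ |

Table 1: Leading-order label cost of attaining risk $1/4-g$ when $\alpha=1$.

## 5 Visibility, Overlaps, and Recovery

This section works in the repeated-query experiment. We often use the Gibbs formula

$$\log\sum_ue^{-f(u)}=\max_\pi\,[H(\pi)-\mathbb E_\pi f].$$

### 5.1 Least Visible Parameter Differences

**Lemma 2 (Duality).** *Every law $\pi$ on nonzero vectors has $v(\pi)\ge1/k$. For every real function $\phi$ and every $\Delta\ge0$,*

$$\min_{|w|=\Delta}\log\sum_{u\ne0}e^{-\phi(u)-w(u)}=\max_\pi\,[H(\pi)-\mathbb E_\pi\phi-\Delta v(\pi)].$$

*Taking $\phi=0$ gives Equation 3.*

*Proof.* The skeleton contains a basis, and each nonzero vector is detected by one of its $k$ members. This proves the first claim. The expression $H(\pi)-\mathbb E_\pi[\phi(u)+w(u)]$ is concave in $\pi$ and affine in $w$. Apply the Gibbs formula and the minimax theorem, using $\max_{|w|=\Delta}\mathbb E_\pi w(u)=\Delta v(\pi)$. ∎

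### 5.2 Entropy of an Overlap

A random difference of visibility $v$ affects at most $nv$ labels on average. When $n\gg k$, its overlap with a second such difference can be described with $o(nv)$ further nats, however the two are coupled.

**Lemma 3 (Overlap entropy).** *Let $U,U'$ be arbitrarily coupled random vectors in $\mathbb F_2^k$. Suppose that $\mathbb P(i\in T(U))\le v$ and $\mathbb P(i\in T(U'))\le v$ for every $i$, where $v>0$. For $\gamma\in(0,1/2)$,*

$$H\big(T(U)\cap T(U')\mid U\big)\ \le\ \Xi:=v\Big(\frac{k\log2}{\gamma}+nh(\gamma)\Big).$$

*Proof.* Take $m=\lceil\gamma/v\rceil$ independent copies $(U_j,U'_j)$, and let $\Sigma=\sum_jU_j'$. Define

$$O_j=T(U_j)\cap T(U_j'),\qquad I_j=T(U_j)\cap T(\Sigma+U_j').$$

By linearity, $O_j$ is the symmetric difference of $T(U_j)\cap T(\Sigma)$ and $I_j$. Therefore

$$mH(O_1\mid U_1)=H(O_1,\dots,O_m\mid U_1,\dots,U_m)\le H(\Sigma)+\sum_jH(I_j\mid U_j).$$

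The vector $\Sigma+U_j'$ is the sum of the other $m-1$ copies. It is independent of $U_j$, and each index belongs to $T(\Sigma+U_j')$ with probability at most $(m-1)v\le\gamma$. Hence

$$H(I_j\mid U_j)\le h(\gamma)\,\mathbb E|T(U_j)|\le nv\,h(\gamma).$$

Divide by $m$, and use $H(\Sigma)\le k\log2$ and $1/m\le v/\gamma$. ∎

### 5.3 The Converse for Fixed Designs

*Proof of Theorem 2.* Let $\xi\sim\mu=\mathrm{Bernoulli}(\eta)^{\otimes n}$ be the error vector, and write $\xi(T)=\sum_{i\in T}\xi_i$ for the integer count. Bayes' formula gives

$$\frac1{q(\theta)}=\sum_u\exp\big(-\Lambda[\,|T(u)|-2\xi(T(u))\,]\big). \tag{5}$$

Let $\mathcal E$ be the set of error vectors with $q(\theta)\ge G/2$. Since $\mathbb E q(\theta)=G$, we have $\mu(\mathcal E)\ge G/2=e^{-L}$. Equation 5 implies

$$\xi(T(u))\le\frac{|T(u)|}2+\frac L{2\Lambda}\quad\text{for all }\xi\in\mathcal E\text{ and all }u, \tag{6}$$

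$$\sum_ue^{-\Lambda|T(u)|}\le e^L. \tag{7}$$

Fix a law $\pi$ on nonzero vectors. Put $v=v(\pi)$ and $\sigma=1/2+\varepsilon$, and let $\Xi$ be as in Lemma 3. We write $T_j=T(U_j)$ for the vectors constructed below.

**Planting a competitor.** Draw $U_0\sim\pi$ and, independently, $\xi\sim\mu(\cdot\mid\mathcal E)$. Form $y$ by replacing the bits of $\xi$ on $T_0$ with independent Bernoulli($\sigma$) bits. Given $U_0$, the unchanged bits have relative entropy at most $L$ from their product law. Thus

$$I(U_0;y)\le\mathbb E\,\mathrm{KL}(P_{y\mid U_0}\|\mu)\le\mathrm{kl}(\sigma,\eta)\,\mathbb E|T_0|+L. \tag{8}$$

**Cancelling the planted coordinates.** Let $U_1$ be a conditionally independent copy of $U_0$ given $y$. Let $U_2$ be a conditionally independent copy of $U_1$ given

$$\mathcal F=(y,\ U_0,\ T_1\cap T_0).$$

All three pairs $(y,U_j)$ have the same law, and $T_1\cap T_0=T_2\cap T_0$. Consequently $V=U_1+U_2$ has support $T(V)=T_1\triangle T_2$ disjoint from $T_0$.

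By Lemma 3,

$$H(V)\ge H(V\mid\mathcal F,U_2)=H(U_1\mid\mathcal F)\ge H(U_1\mid y,U_0)-H(T_1\cap T_0\mid U_0)\ge H(U_0\mid y)-\Xi.$$

Put $\bar n=\mathbb E|T(V)|$. The Gibbs formula and Equation 7 give $H(V)\le\Lambda\bar n+L$. Hence

$$H(U_0\mid y)\le\Xi+\Lambda\bar n+L. \tag{9}$$

**Bounding the weight of the sum.** Outside $T_0$, the vector $y$ agrees with a member of $\mathcal E$. Equation 6 therefore gives

$$\mathbb E\,y(T(V))\le\frac{\bar n}2+\frac L{2\Lambda}. \tag{10}$$

On the other hand, given $U_1$, the bits of $y$ on $T_1$ are independent Bernoulli($\sigma$). Define

$$f(X,y)=4\varepsilon\big[\sigma|X|-y(X)\big]-2\varepsilon^2|X|=4\varepsilon\Big[\frac{1+\varepsilon}2|X|-y(X)\Big].$$

Hoeffding's lemma gives $\mathbb E[e^{f(X,y)}\mid U_1]\le1$ for each fixed $X\subseteq T_1$.

Now take the random set $X=T_1\setminus T_2$. Given $U_1$, apply the variational formula for relative entropy to the joint law of $(X,y)$ and the product of its marginals. With Lemma 3, this yields

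$$\mathbb Ef(X,y)\le I(X;y\mid U_1)\le H(T_1\cap T_2\mid U_1)\le\Xi.$$

The same bound holds for $T_2\setminus T_1$. Adding the two bounds and using Equation 10 gives

$$4\varepsilon\Big[\frac{\varepsilon\bar n}2-\frac L{2\Lambda}\Big]\le2\Xi,\qquad\text{so}\qquad\Lambda\bar n\le\frac{\Lambda\Xi}{\varepsilon^2}+\frac L\varepsilon. \tag{11}$$

**Applying duality.** Since $H(\pi)=I(U_0;y)+H(U_0\mid y)$, Equations 8, 9, and 11 give

$$H(\pi)\le\mathrm{kl}(\sigma,\eta)\,\mathbb E|T_0|+\Big(1+\frac\Lambda{\varepsilon^2}\Big)\Xi+\Big(2+\frac1\varepsilon\Big)L\le B\,\mathbb E|T_0|+\Delta v.$$

The last step uses $\mathbb E|T_0|\le nv$ and $kv\ge1$. Lemma 2 with $\phi(u)=B|T(u)|$ proves Equation 4. Adding weight $B$ to $w$ for each query of the design gives an allocation feasible in Equation 2, so $\tau\le Bn+\Delta$. ∎

### 5.4 The Converse for Adaptive Policies

**Proposition 1 (Finite adaptive bound).** *If an adaptive policy makes at most $b$ queries and $\Gamma=\tau-Db>0$, then*

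$$G\le e^{-\Gamma/(2k)}+4\Lambda^2b/\Gamma^2.$$

*Proof.* Pad the policy to exactly $b$ queries. The probability of selecting each query given the past does not depend on $\theta$, so Equation 5 holds along the realized history.

Let $\pi$ attain Equation 3. Put $v=v(\pi)$ and $p_i=\pi(a_i\cdot u=1)\le v$. The Gibbs formula gives

$$-\log q(\theta)\ge H(\pi)-\Lambda\sum_ip_i(1-2\xi_i)\ge v\Gamma-M,\qquad M=\Lambda\sum_ip_i(1-2\xi_i-\delta).$$

Each $p_i$ is determined before $\xi_i$ is drawn, so $M$ is a sum of martingale differences and $\mathbb EM^2\le\Lambda^2v^2b$. Chebyshev's inequality bounds $\mathbb P(M>v\Gamma/2)$ by $4\Lambda^2b/\Gamma^2$. Outside this event, $q(\theta)\le e^{-v\Gamma/2}\le e^{-\Gamma/(2k)}$. ∎

### 5.5 Rounding and Attainment

An optimal allocation may spread small weights over many queries. Sampling from it independently would replace $B$ in the union bound by the smaller constant $1-e^{-B}$. The following rounding avoids this loss.

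**Lemma 4 (One-sided rounding).** *For every allocation $w$, there is an integer allocation $N$ with $N(u)\ge w(u)$ for all $u$ and $\sqrt{|N|}\le\sqrt{|w|}+2\sqrt k$.*

*Proof.* Let $F\subseteq\mathcal A$. For independent uniform signs $\epsilon_a$, the maximum over $x\in\mathbb F_2^k$ of $\sum_{a\in F}\epsilon_a(-1)^{a\cdot x}$ has mean at most $\sqrt{2k|F|\log2}$. Fix signs meeting this bound and a maximizer $x$, and put $\chi_a=\epsilon_a(-1)^{a\cdot x}$. Comparing $x$ with $x+u$ gives

$$\sum_{a\in F:\,a\cdot u=1}\chi_a\ge0\ \text{ for all }u,\qquad\sum_{a\in F}\chi_a\le\sqrt{2k|F|\log2}.$$

First round $w$ upward to multiples of $2^{-J}$, with $J$ so large that $\sqrt{|w|}$ grows by at most $1/2$. Then process $j=J,\dots,1$. Let $F$ be the set of coordinates that are odd multiples of $2^{-j}$, so that $|F|\le2^j|w|$. Add $2^{-j}\chi$ on $F$.

The new coordinates are nonnegative multiples of $2^{1-j}$, and no $w(u)$ decreases. The value $\sqrt{|w|}$ grows by at most $\sqrt{2^{-j-1}k\log2}$. These increments sum to less than $1.5\sqrt k$. ∎

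**Proposition 2 (Attainment).** *If $\tau/k\to\infty$, then $\theta$ can be recovered with error $o(1)$ using*

*(i) $(1+o(1))\tau/B$ fixed queries;*

*(ii) $(2+o(1))\tau/D$ adaptive queries;*

*(iii) $(1+o(1))\tau/D$ adaptive queries, if the skeleton is graphic.*

*Proof of (i) and (ii).* Choose an integer $\zeta\to\infty$ with $\zeta=o(\tau/k)$. Start from a minimizer in Equation 2 and add $\zeta$ to each member of a basis. The resulting allocation satisfies

$$|w^\circ|=(1+o(1))\tau,\qquad S(w^\circ)\le e^{-\zeta}. \tag{12}$$

For (i), round $w^\circ/B$ to $N$ and query each $a$ exactly $N_a$ times. The union bound is at most $S(w^\circ)$.

For (ii), round $2w^\circ/(\Lambda\zeta)$ to $N$. For each $a$ with $N_a\ge1$, put $z_a=\zeta N_a+z_0$, where $z_0=\lceil2\log2/\Lambda\rceil$. Query $a$ until one answer leads by $z_a$, and record that answer.

The recorded answers are wrong independently, with probabilities $1/(1+e^{\Lambda z_a})$. Their Bhattacharyya coefficients are at most $2e^{-\Lambda z_a/2}\le e^{-\Lambda\zeta N_a/2}$. Maximum-likelihood decoding from them therefore has error at most $S(w^\circ)$.

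The total query count is dominated by the time a walk with drift $\delta$ takes to reach

$$\sum_az_a\le(\zeta+z_0)|N|\le(2+o(1))\tau/\Lambda.$$

By the law of large numbers, this time is at most $(2+o(1))\tau/D$ with probability tending to one. The policy stops if it reaches its budget. ∎

For (iii), we halve the thresholds. The recorded answers may then no longer determine $\theta$, but violated cycles locate their errors at cost $o(k)$. Appendix B gives the proof.

## 6 Graph Examples and Transitive Codes

### 6.1 Separation Costs of Graphs

| Skeleton on $k+1$ vertices | $\tau$ to leading order |
|---|---|
| Any tree | $k\log k$ |
| Cycles of length $\ell\to\infty$ sharing one vertex | $\tfrac12k\log(k\ell)$ |
| Complete graph | $\tfrac12k\log k$ |

Table 2: Separation costs. Divide by $B$ for the fixed cost and by $D$ for the adaptive cost.

The first row follows from $1+S(w)=\prod_a(1+e^{-w_a})$.

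In the second row, the cuts are the edge sets that meet each cycle evenly. Equal weights with $e^{-w_a}=p=(2k\ell)^{-1/2}$ give $1+S(w)\le\cosh(\ell p)^{k/(\ell-1)}\le e^{1/2}<2$. Conversely, the uniform law on the $k\ell/2$ two-edge cuts has visibility $2(\ell-1)/(k\ell)$, and Equation 3 gives a matching bound.

The complete graph contains such a bouquet with $\ell=\lceil\log k\rceil$ and fewer than $\ell$ pendant edges. Giving those edges weight $\log k$ proves the upper bound in the third row. The lower bound holds for every graphic skeleton.

### 6.2 An Exact Decoding Threshold

Under symmetry, the correction in Theorem 2 can be spread evenly over the coordinates.

**Corollary 1 (Transitive codes).** *Let $C_n$ be binary linear codes of length $n$ and dimension $2\le k=o(n)$, each with a transitive automorphism group. Define $B_n$ by $\sum_{x\in C_n\setminus\{0\}}e^{-B_n|x|}=1$. On the binary symmetric channel, the success probability of maximum-likelihood block decoding tends to one if $\limsup B_n<B$, and to zero if $\liminf B_n>B$.*

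*Proof.* Every image of an information set meets every nonzero codeword. Averaging over the group shows that the minimum distance is at least $n/k$. In the first case, the union bound is therefore at most $e^{-(B-B_n)n/k}\to0$.

The success probability is at most $\sqrt G$. If it stays bounded away from zero along a subsequence, Theorem 2 gives coordinate weights of total size $o(n)$ satisfying Equation 4. That sum is convex in the weights and invariant under the group, so we may take the weights equal. Then $B_n\le B+o(1)$ along the subsequence, which excludes the second case. ∎

## 7 Discussion and Conclusion

On every thick pool of superlinear cost, geometry and noise contribute separate factors to the fixed-design threshold. Adaptivity helps on all these pools even when the predictive region is known. Its largest saving is $D/B$, which every graph attains. When queries cannot be repeated, the largest saving has order $\log r$.

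Three constants remain undetermined. We do not know whether $\tau/D$ is attainable on every nongraphic skeleton. We do not find the leading constant when $\tau=O(r)$, where channel capacity also matters. Theorem 3 gives the order of the largest saving on general pools, but not its coefficient.

# TECHNICAL APPENDICES

## A Reduction and Proof of the Risk Limits

*Proof of Lemma 1.* For (i), reveal the intercept, the last $s$ slopes, and all labels of the fair region. Let $\theta$ be the first $k$ slopes. After the known terms are subtracted, distinct points $(a,z)$ give independent noisy copies of $a\cdot\theta$.

For (ii), the subcube carries $2t$ affine functions. The true restriction has expected disagreement $\eta t$ with the labels. Every other restriction has expected disagreement at least $t/2$, as does every restriction under fair labels. Hoeffding's inequality and a union bound give the test and the estimate.

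Answer the first $t$ queries to $a$ from distinct points of its translate. Answer later queries by adding artificial noise to the majority of those $t$ answers. The probability that any such majority is wrong is at most $r^2e^{-Bt}=o(1)$. ∎

*Proof of Theorem 1.* Consider a fixed design with $n\le\lambda_0\tau$ labels in the affine region, where $\lambda_0<1/B$. In Theorem 2, choose small constants $\varepsilon$ and then $\gamma$. We can make $Bn$ and the terms of $\Delta$ proportional to $n$ total at most $(1-\varepsilon_0)\tau$, for some $\varepsilon_0>0$. Then $\varepsilon_0\tau=O(k(1+L))$. Since $\tau/k\to\infty$, we obtain $G\to0$ uniformly over these designs.

For $\lambda<1/B$, this applies whichever region is affine. For $\lambda<2/B$, it applies to the region with fewer labels. The other region is chosen before any label is seen, so it is affine with probability at most $\alpha$. Thus $G\le\alpha+o(1)$. For adaptive policies with $\lambda<1/D$, Proposition 1 gives $G\to0$. Lemma 1(i), Equation 1, and the trivial bound $G\le1$ now give all the lower bounds.

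For $\lambda>1/B$, a fixed policy reads the subcube and the design of Proposition 2(i) in the publicly favored region. It uses the decoded rule if the subcube test accepts, and predicts $1/2$ otherwise. This gains $g\alpha-o(1)$. For $\lambda>2/B$, it does the same in both regions and gains $g-o(1)$.

An adaptive policy first reads both subcubes, at cost $2t=o(\tau)$. It then applies Proposition 2(ii) or (iii) in the affine region. ∎

## B Adaptive Recovery on Graphs

*Proof of Proposition 2(iii).* Since $\tau\ge\frac12k\log k$, we may take $\zeta=\lceil\sqrt{\log k}\rceil$ in Equation 12. Round $w^\circ/(\Lambda\zeta)$ to $N$. The edges with $N_a\ge1$ form a connected spanning graph with $m=O(k\log k)$ edges. All cuts and cycles below belong to this graph.

**First stage.** Run the sequential tests of Section 5.5 with $z_a=\zeta N_a+z_0$ and $z_0=\lceil7\log\log k/\Lambda\rceil$. Because $z_0=o(\zeta)$, they use at most $(1+o(1))\tau/D$ queries with probability tending to one.

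Let $E_0$ be the set of wrong recorded answers. Put $p_a=e^{-\Lambda\zeta N_a}$ and $\rho=e^{\Lambda z_0}\ge\log^7k$, so that $\mathbb P(a\in E_0)\le p_a/\rho$. For the analysis, enlarge $E_0$, independently across edges, to a set $E_1$ with $\mathbb P(a\in E_1)=p_a$. The expected number of nonempty cuts contained in $E_1$ is at most $S(w^\circ)\le e^{-\zeta}$.

**Repair stage.** While the recorded answers have odd sum on some cycle, take a shortest such cycle. Replace each of its answers by the majority of $t$ new queries.

Suppose first that all these majorities are correct. Each step then removes at least one error and creates none. At most $m(k+1)$ majorities are computed, so the actual process differs from this ideal one with probability at most $m(k+1)e^{-Bt}=o(1)$.

In the ideal process, the final error set meets every cycle evenly. It is therefore a cut contained in $E_1$, and it is empty with probability at least $1-e^{-\zeta}$. It remains to bound the cost.

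**Short cycles.** Let $C_\ell$ be the space of edge sets that meet every cycle of length at most $\ell$ evenly. It contains the cut space. The number $\nu_\ell=\dim C_\ell-k$ is the codimension, within the cycle space, of the span of these short cycles. We claim that

$$\nu_\ell=O(m\log k/\ell). \tag{13}$$

This is trivial for $\ell<\log(m+1)$. Otherwise we use ball growing (Awerbuch, 1985). Fix a vertex, and let $e_j$ be one plus the number of edges inside its ball of radius $j$. Some $j\le(\ell-1)/2$ has $e_{j+1}\le(m+1)^{2/\ell}e_j$. At most $e_{j+1}-e_j=O(e_j\log k/\ell)$ edges leave that ball. Remove the ball and repeat in the remaining graph.

In total, $O(m\log k/\ell)$ edges join different balls. The cycle space of each ball is generated by the fundamental cycles of a breadth-first tree, which have length at most $\ell$. Restoring a joining edge adds at most one dimension. This proves Equation 13.

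**Errors that survive short cycles.** Call an edge $a$ *closed* if some $F\in C_\ell$ satisfies $a\in F\subseteq E_0\cup\{a\}$. This event depends only on the other edges.

Choose a witness $F$ for each closed edge of $E_1\setminus E_0$. Each witness contains exactly one edge outside $E_0$, so the witnesses are linearly independent. They lie in $C_\ell$ and are contained in $E_1$. Their number is thus at most $\nu_\ell$ plus the dimension of the space of cuts contained in $E_1$. Its expectation is at most $\nu_\ell+1$.

Since $\mathbb P(a\in E_1\setminus E_0)\ge(\rho-1)\mathbb P(a\in E_0)$, the expected number of closed edges in $E_0$ is at most $(\nu_\ell+1)/(\rho-1)$.

When the repair stage first selects a cycle longer than $\ell$, its error set belongs to $C_\ell$ and is contained in $E_0$. All remaining errors are then closed, and their number bounds the number of remaining steps. A step whose cycle has length in $(\ell,2\ell]$ costs at most $2\ell t$ queries. Summing over powers of two $\ell\le k+1$ bounds the expected cost by

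$$\sum_\ell\frac{2\ell t(\nu_\ell+1)}{\rho-1}=O\Big(\frac{k\log^5k}{\rho}\Big)=o(k).$$

Markov's inequality completes the proof. ∎

## C Pools without Repeated Queries

### C.1 A Sparse Block Code

Fix $\lambda_0>c$ and $0<\varepsilon<1/2$. Put

$$K=\lceil\log^2r\rceil,\qquad n=\lceil\lambda_0K\rceil,\qquad\omega=(1+3\varepsilon)\frac{\log r}D.$$

For a design of $n$ rows in $\mathbb F_2^K$, write $X_u=\Lambda[\,|T(u)|-2\xi(T(u))\,]$.

**Lemma 5 (Confident decoding with light columns).** *For large $r$, there is an $n\times K$ binary matrix with distinct rows of weight at least two and with column weights at most $(1+\varepsilon)\omega$, such that*

$$\mathbb P_\xi\Big(\sum_{u\ne0}e^{-X_u}>1/r\Big)\le r^{-\Omega(1)}.$$

*Proof.* Take independent Bernoulli($p$) entries with $p=\omega/n$. Rows and columns have expected weight $\Theta(\log r)$. By Chernoff bounds, the structural conditions fail with probability $r^{-\Omega(1)}$.

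If $u$ has weight $j$, each index lies in $T(u)$ independently with probability $p_j=(1-(1-2p)^j)/2$. We have $np_j\ge\omega$ and $np_j=\Omega(\min(j\omega,n))$.

For $j\le K/\sqrt\omega$, there are at most $K^j=e^{o(np_j)}$ vectors of weight $j$, uniformly in $j$. Bernstein's inequality gives $\mathbb P(X_u<(1-\varepsilon)Dnp_j)\le e^{-\Omega(np_j)}$. Outside an event of probability $r^{-\Omega(1)}$, all these vectors together contribute at most

$$K\,e^{-(1-\varepsilon-o(1))D\omega}\le1/(2r).$$

For $j>K/\sqrt\omega$, we have $p_j=1/2-o(1)$ uniformly. Each value of $T(u)$ then has probability at most $2^{-n}e^{o(n)}$. Since $e^{-X_u}=\mu(\xi+1_{T(u)})/\mu(\xi)$, the expected contribution of these vectors given $\xi$ is at most $2^{K-n}e^{o(n)}/\mu(\xi)$.

For fixed $\varepsilon'>0$, we have $\mu(\xi)\ge e^{-n(h(\eta)+\varepsilon')}$ except with probability $e^{-\Omega(n)}$. Because $\lambda_0>c$, a small $\varepsilon'$ makes the conditional expectation $e^{-\Omega(n)}$. This contribution therefore exceeds $1/(2r)$ with probability $e^{-\Omega(n)}$.

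Markov's inequality over the random matrix now gives a fixed matrix with all the required properties. ∎

### C.2 The Logarithmic Saving

*Proof of Theorem 3(i).* Choose $c<\lambda_0<\lambda$ and $\lambda'<\lambda''<1/B-1/D$. Take $\varepsilon$ small enough that, for some $\varepsilon_1>0$,

$$\lambda''+(1+\varepsilon)(1+3\varepsilon)/D\le(1-\varepsilon_1)/B.$$

Divide the first $k$ coordinates into blocks of size $K$ and a remainder. Place the rows from Lemma 5 on each block, with zeros elsewhere. These points form the *core*. The pool consists of the core and a *reserve*, which is the thick pool over the unit vectors.

The adaptive policy uses decision feedback (Forney, 1968). It applies Lemma 1(ii) and reads the core in the affine region, using $(\lambda_0+o(1))r$ labels. It accepts a block value whose posterior mass is at least $1-1/r$. The probability of any wrong acceptance is at most $1/K$.

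By Equation 5 and Lemma 5, a block is left undecided with probability $r^{-\Omega(1)}$. For each coordinate in an undecided block or in the remainder, the policy takes the majority of its $t$ reserve labels. This has expected cost $o(r)$ and total error at most $re^{-Bt}=o(1)$. Its risk tends to $1/4-g$.

Now take a fixed design with at most $\lambda'r\log r$ labels. Give it the whole core, the intercept, and the last $s$ slopes. A constant fraction of the coordinates receive at most $\lambda''\log r$ reserve labels in the affine region. Choose one such coordinate in each of $\Omega(r/K)$ blocks, and reveal all other coordinates.

The chosen bits are observed through disjoint sets of at most $(1-\varepsilon_1)\log r/B$ labels each. By Stirling's formula, the Bayes error for one bit from $j$ labels is $\Omega(e^{-Bj}/\sqrt{j+1})$. The score is at most the optimal probability of exact recovery, so

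$$G\le\big(1-r^{-1+\varepsilon_1/2}\big)^{\Omega(r/K)}\to0.$$

Equation 1 completes the proof. ∎

### C.3 A Fixed Design for Every Pool

We use the base-packing theorem of Edmonds (1965). A finite vector set $F$ contains $\kappa$ disjoint bases of its span if $|F\setminus F'|\ge\kappa(\operatorname{rank}F-\operatorname{rank}F')$ for every $F'\subseteq F$.

*Proof of Theorem 3(ii).* Identify pool points with their augmented rows in $\mathbb F_2^r$. Let $\kappa=\lceil(1+\varepsilon)\log r/B\rceil$, where $\varepsilon>0$ and $2(1+\varepsilon)/B<\lambda$. Choose $F\subseteq\mathcal P$ minimizing $|\mathcal P\setminus F|+\kappa\operatorname{rank}F$.

Minimality gives the packing condition, and comparison with $F=\mathcal P$ shows that the minimum is at most $\kappa r$. In each region, read $\mathcal P\setminus F$ and $\kappa$ disjoint bases in $F$. If $F$ is empty, this is the whole pool.

Otherwise let $j=\operatorname{rank}F$. For a linear functional $u$ on the span of $F$, let $T_i(u)$ be its support on the $i$th basis. As in Lemma 4 of Anonymous (2027), the arithmetic–geometric mean inequality bounds the decoding error by

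$$\sum_{u\ne0}\prod_{i=1}^\kappa e^{-B|T_i(u)|}\le\frac1\kappa\sum_{i=1}^\kappa\sum_{u\ne0}e^{-B\kappa|T_i(u)|}=(1+e^{-B\kappa})^j-1=o(1).$$

The bases therefore determine all clean labels on $F$ in the affine region. They also identify that region. Fix $\eta<\eta'<1/2$. The true rule has disagreement rate at most $\eta'$ with probability tending to one. Under fair labels, some rule does so with probability at most $2^je^{-\Omega(\kappa j)}=o(1)$.

We can now generate the unread pool labels, using the decoded values with artificial noise in the affine region and fair bits in the other. Given the region and its parameter, the completed array is within total variation $o(1)$ of the true pool array. It is conditionally independent of the labels outside the pool. Applying the full-pool Bayes predictor to it changes the risk outside the pool by $o(1)$, and the pool itself has population weight $o(1)$. ∎
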